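# Momentum Filtering Shrinks Adam's Worst-Case Stability Region and Removes Its Local Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Momentum-Filtered Optimizer (MoFO) runs Adam but moves only the fraction $\alpha$ of parameters with the largest momentum. With a diminishing learning rate, it is known to satisfy the same stationarity bound as Adam. We show that this parity fails for local linear convergence. We study full-batch MoFO with constant hyperparameters and a stabilizer $\epsilon>0$, in the worst case over strongly convex quadratics of any dimension.

Adam is locally stable when the normalized sharpness $\eta\lambda_{\max}/\epsilon$ is below $2(1+\beta_1)/(1-\beta_1)$, which is $38$ at $\beta_1=0.9$. MoFO's threshold is at least $2$, is bounded in $\beta_1$ for every $\alpha<1$, and tends to $2$ as $\alpha\to0$. For $\beta_1=0.9$ and $\alpha\le 2/11$, it is below $2.13$. We deduce that, for $\alpha\le1/2$ and large condition number $\kappa$, optimally tuned MoFO has local iteration complexity $\Theta(\kappa/\alpha)$, against $\Theta(\sqrt\kappa)$ for Adam. With a frozen diagonal preconditioner and arbitrary initial momentum, the worst-case threshold falls further, to $\Theta(1-\beta_1)$.

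## 1 Introduction

Fine-tuning a large language model can erase abilities acquired in pre-training. To limit this forgetting, Chen et al. (2025) proposed MoFO, which combines Adam (Kingma & Ba, 2015) with greedy block coordinate descent. MoFO maintains Adam's moments for all parameters, but in each block it moves only those with the largest momentum.

Chen et al. prove that full-batch MoFO with learning rate $\eta/\sqrt t$ finds a gradient of size $O(\log T/\sqrt T)$ on smooth, lower-bounded losses. This matches the bound for Adam of Shi et al. (2021), and it suggests that the filter costs little. They also ask whether the filter favors more stable minima.

A bound of that form does not register any benefit of momentum. With a constant learning rate, momentum has two well-known benefits. It raises the largest stable sharpness from $2$ to $2(1+\beta_1)/(1-\beta_1)$, the value at which full-batch Adam is observed to train (Cohen et al., 2022). It also reduces the local iteration complexity from order $\kappa$ to order $\sqrt\kappa$ (Polyak, 1964; Dereich et al., 2025). We therefore ask: *can the convergence theory of MoFO be strengthened to include either benefit?*

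In the worst case it cannot. The filter switches each coordinate on and off in step with that coordinate's own oscillation, and the switching can supply more energy than the damping removes. Our results concern full-batch training on strongly convex quadratics with constant hyperparameters.

- **Stability.** With $\epsilon>0$, normalized sharpness below $2$ guarantees local convergence. For every fixed $\beta_1$, no larger constant works for all $\alpha$. For every fixed $\alpha<1$, the threshold stays bounded as $\beta_1\to1$ (Theorem 1).
- **Rate.** In the same setting, every fixed $\alpha<1$ makes the worst-case local complexity linear in $\kappa$. For $\alpha\le1/2$ and large $\kappa$, we determine it up to absolute constants (Theorem 2).
- **Preconditioning.** With a frozen diagonal preconditioner and arbitrary initial momentum, the worst-case threshold is $\Theta(1-\beta_1)$ for every $\alpha<1$ (Theorem 3).

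The examples for the first two results use zero initial moments, bias correction and the evolving second moment.

## 2 MoFO Near a Minimum

### 2.1 Motivation

Suppose that $n$ coordinates of equal curvature take turns, one per iteration. While a coordinate waits, its gradient is constant and its old momentum decays. Viewed only at its own updates, it runs the heavy-ball method with momentum $\beta_1^n$. Its stability threshold is therefore

$$a_n=\frac{2(1+\beta_1^n)}{1-\beta_1^n}.$$

Adam corresponds to $a_1$, and $a_n\to2$ as $n\to\infty$.

For fixed $n$, however, $a_n$ still has order $1/(1-\beta_1)$, which leaves room for acceleration. To rule it out, we construct trajectories in which each turn lasts about $(1-\beta_1)^{-1/2}$ iterations.

### 2.2 Formulation

Let $\mathcal L(\theta)=\frac12\theta^\top H\theta$ with $H\succ0$. Write $\beta=\beta_1$ and $\gamma=1-\beta$. The coordinates are partitioned into blocks. In each block of size $d$, the diagonal $0/1$ matrix $S_t$ selects the $\lceil\alpha d\rceil$ entries of $m_t$ with the largest magnitude. Our results hold for any tie-breaking rule.

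Starting from $m_0=v_0=0$, MoFO computes $g_t=H\theta_{t-1}$ and

$$m_t=\beta m_{t-1}+\gamma g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \theta_t=\theta_{t-1}-\eta\frac{S_t\hat m_t}{\sqrt{\hat v_t}+\epsilon}.\tag{1}$$

Here $\hat m_t=m_t/(1-\beta^t)$, $\hat v_t=v_t/(1-\beta_2^t)$, $\beta,\beta_2\in[0,1)$ and $\eta,\epsilon>0$. The case $\alpha=1$ is Adam. Chen et al. analyze $\epsilon=0$. A local theory needs $\epsilon>0$, since otherwise even Adam's first step has size $\eta$, however close it starts to the minimizer.

Put $A=\eta H/\epsilon$ and multiply $m_t$ by $\eta/\epsilon$. Then

$$m_t=\beta m_{t-1}+\gamma A\theta_{t-1},\qquad \theta_t=\theta_{t-1}-D_tS_tm_t,\tag{2}$$

where $D_t=c_t\operatorname{diag}\big(\epsilon/(\sqrt{\hat v_t}+\epsilon)\big)$ and $c_t=(1-\beta^t)^{-1}$. We call $\lambda_{\max}(A)$ the *normalized sharpness*.

**Definition 1.** MoFO has *local rate* $\varrho\in(0,1)$ on an instance if there is a constant $C$ such that $\|\theta_t\|\le C\varrho^t\|\theta_0\|$ for all $t$ and all sufficiently small $\theta_0$. The corresponding *local iteration complexity* is $1/\log(1/\varrho)$.

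MoFO is *stable* if it has some local rate. It is *unstable* if trajectories starting arbitrarily close to $0$ leave a fixed ball around $0$.

The threshold $\Lambda(\alpha,\beta)$ is the supremum of all $\lambda$ such that $\lambda_{\max}(A)<\lambda$ implies stability, for every dimension, partition and choice of $\eta,\epsilon,\beta_2$.

## 3 Theoretical Analysis

Throughout, $N_\alpha=\lfloor1/\alpha\rfloor$.

### 3.1 Stability Result

**Theorem 1 (Stability threshold of MoFO).** Let $\alpha,\beta\in(0,1)$.

(a) We have
$$2\le\Lambda(\alpha,\beta)\le \frac{2(1+\beta^{N_\alpha})}{1-\beta^{N_\alpha}}.$$

(b) If $\varphi\in(0,\pi/2)$ solves $\varphi\tan\varphi=\alpha/(1-\alpha)$, then
$$\limsup_{\beta\to1}\Lambda(\alpha,\beta)\le1+\frac{2\varphi}{\sin2\varphi}<2+\frac{\alpha}{1-\alpha}.$$

(c) If $\alpha\le2/11$, then $\Lambda(\alpha,0.9)<2.13$.

(d) There is a nondecreasing function $K:(0,1)\to[2,\infty)$ such that $\Lambda(\alpha,\beta)\le K(\alpha)$ for all $\beta$, and $K(\alpha)\to2$ as $\alpha\to0$.

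For any prescribed $\eta,\epsilon,\beta_2$, the upper bounds are witnessed by unstable instances with two blocks.

The examples are built from a scalar recursion with a periodic mask.

**Definition 2.** Let $(s_t)_{t\in\mathbb Z}$ be a $0/1$ sequence with period $N$ and $\ell\ge1$ ones per period. A *mode* with curvature $a>0$ and rate $\rho>0$ is a nonzero real solution of

$$y_t=\beta y_{t-1}+\gamma a x_{t-1},\qquad x_t=x_{t-1}-s_ty_t\tag{3}$$

such that $(x_{t+N},y_{t+N})=\pm\rho^N(x_t,y_t)$, with one fixed sign. It is *self-selecting* if

$$\min_{s_t=1}\rho^{-t}|y_t|>\max_{s_t=0}\rho^{-t}|y_t|,$$

where an empty maximum is $0$. It is *resonant* if it is self-selecting and $1<\rho<1/\beta$.

**Proof sketch of Theorem 1.** The full proof is in Appendices A.1–A.4.

**Step I (Stability below 2).** Greedy selection gives $\|S_tm_{t-1}\|\le\|S_{t-1}m_{t-1}\|$. As a result, the loss plus a multiple of $\|S_tm_t\|^2$ is a Lyapunov function.

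**Step II (Resonance).** Given a self-selecting mode, form $N$ shifted copies,

$$\theta^*_{j,t}=\rho^{-j}x_{t+j},\qquad m^*_{j,t}=\rho^{-j}y_{t+j},\qquad j=1,\dots,N.\tag{4}$$

The $\ell$ largest momenta are exactly those with $s_{t+j}=1$. Thus (4) solves (2) with $A=aI$ and $D_t=I$, and the top-$\ell$ filter produces the prescribed mask by itself. We construct resonant modes with $\ell/N\ge\alpha$ and curvature bounded independently of $\beta$.

**Step III (Zero initial momentum).** The trajectory (4) has nonzero initial momentum. We add a second block whose coordinates are weakly coupled to the first. An orthogonal-polynomial argument shows that their transients can approximate the force needed to reach (4) from zero momentum.

### 3.2 Optimal Local Rate

**Theorem 2 (No local acceleration).** Let $\alpha\in(0,1)$ and $0<\mu<L$, with $\kappa=L/\mu>2K(\alpha)$.

(a) Suppose that one choice of $\eta,\epsilon>0$ and $\beta,\beta_2\in[0,1)$ gives local rate $\varrho$ on every instance with at most two blocks and $\mu I\preceq H\preceq LI$. Then
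$$\varrho\ge\left(1-\frac{2K(\alpha)}{\kappa}\right)^{1/N_\alpha}.$$

(b) The choice $\beta=0$, $\eta=\epsilon/L$ gives every local rate $\varrho>\sqrt{1-\alpha/\kappa}$ whenever $\mu I\preceq H\preceq LI$, for any partition.

The hyperparameters in (a) may depend on $\alpha$, $\mu$ and $L$. For $\alpha\le1/2$ and $\kappa\ge4K(1/2)$, the optimal worst-case local complexity is therefore $\Theta(\kappa/\alpha)$, with absolute constants. In this range, momentum improves it by at most a constant factor. For any fixed $\alpha<1$, even $\alpha=0.99$, the complexity is $\Theta(\kappa)$ as $\kappa\to\infty$.

### 3.3 Analysis with a Frozen Preconditioner

Near the minimizer, the denominator in (1) is close to the scalar $\epsilon$. During training it varies across coordinates. Cohen et al. (2022) model this situation for Adam by freezing the denominator. The corresponding model of MoFO is

$$m_t=\beta m_{t-1}+\gamma H\theta_{t-1},\qquad\theta_t=\theta_{t-1}-\eta P^{-1}S_tm_t,\tag{5}$$

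where $P\succ0$ is diagonal and $(\theta_0,m_0)$ is arbitrary.

Let $\Lambda_{\rm fr}(\alpha,\beta)$ be the supremum of all $\lambda$ such that $\lambda_{\max}(\eta P^{-1}H)<\lambda$ implies $\theta_t\to0$, for every instance and initial state. For Adam, a change of variables removes $P$, and the threshold remains $a_1$. For MoFO, this change of variables alters the ranking.

**Theorem 3 (Frozen threshold).** For all $\alpha,\beta\in(0,1)$,

$$\frac{2(1-\beta)}{1+\beta}\le\Lambda_{\rm fr}(\alpha,\beta)\le8(1-\beta).$$

Moreover, $\Lambda_{\rm fr}(\alpha,0.9)\le1/3$. The upper bounds are witnessed by exponentially diverging trajectories. They use several blocks, nonzero initial momentum and an ill-conditioned $P$.

In these examples, coordinates with a large preconditioner barely move but still compete for selection. They switch the other coordinates on and off at harmful times. The proof is in Appendix A.6.

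## 4 Comparison at Standard Hyperparameters

Chen et al. recommend update fractions of about 5–15%, all below $2/11$. The table evaluates the bounds above. We report no experiments.

| | Adam | MoFO, $\alpha\le2/11$ |
|---|---|---|
| Local threshold, $\beta_1=0.9$ | $38$ | in $[2,\,2.13)$ |
| Frozen threshold, $\beta_1=0.9$ | $38$ | in $[2/19,\,1/3]$ |
| Optimally tuned local complexity, large $\kappa$ | $\Theta(\sqrt\kappa)$ | $\Theta(\kappa/\alpha)$ |

This gives a partial answer to their question about stable minima. At the same hyperparameters, a minimum can be unstable for MoFO although Adam would remain stable at 17 times its curvature.

## 5 Related Works

### 5.1 Stability and Acceleration of Momentum

**Local analysis of Adam.** Bock & Weiß (2019) prove local convergence for a variant of Adam. Dereich et al. (2025) show that Adam attains Polyak's rate. Their definition allows the constant $C$ to depend on the initial point; Appendix A.1 gives the uniform version used here. The frozen model is due to Cohen et al. (2022).

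**Failure on nonquadratic losses.** Heavy ball can cycle on smooth strongly convex functions (Lessard et al., 2016), and it does not accelerate on that class (Goujaud et al., 2023). Our shifted copies are related to the symmetric cycles of the latter work. Our losses are quadratic, so the unfiltered method does accelerate on them.

**Failure caused by the data.** Sampling noise can remove acceleration and restrict stable sharpness (Kidambi et al., 2018; Andreyev et al., 2026; Morwani et al., 2026). The closest mechanism to ours is that of Banman et al. (2022), who show that covariate shift can drive momentum SGD into parametric resonance. Here the loss is fixed, the gradients are exact, and the optimizer generates the periodic excitation.

**Lyapunov functions.** Adding a convex kinetic energy to the loss is a standard device (Maddison et al., 2018). Step I applies it to the squared norm of the filtered momentum.

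### 5.2 Coordinate Selection and Masked Updates

Theorem 2(b) adapts the usual analysis of greedy coordinate descent (Nutini et al., 2015). Lu et al. (2018) study accelerated greedy methods with a different update structure, to which our lower bound does not apply. Joo et al. (2026) combine random masks with dense momentum and identify a curvature penalty; their descent analysis concerns masked SGD. We know of no earlier stability threshold or condition-number lower bound for selection by momentum magnitude.

## 6 Conclusion and Limitations

MoFO shares Adam's stationarity bound under a diminishing learning rate. With constant hyperparameters, it shares neither Adam's worst-case stability region nor its accelerated local rate.

Our examples have specially chosen curvatures and initial points, and we do not bound the dimension needed for zero initial momentum. We make no claim about random initializations, time-varying hyperparameters, or the behavior of a trajectory after it leaves the neighborhood of the minimizer. Theorem 3 concerns the frozen model only. The exact values of $\Lambda(\alpha,\beta)$ and $\Lambda_{\rm fr}(\alpha,\beta)$ remain open.

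## Appendix A: Theoretical Analysis

**Roadmap.** Appendix A.1 proves stability below $2$. Appendix A.2 constructs self-selecting modes, and A.3 realizes them from zero initial moments. Appendices A.4–A.6 prove Theorems 1–3. We assume $\beta\in(0,1)$ unless stated otherwise.

**Notation.** Let $f(\theta)=\frac12\theta^\top A\theta$ and $u_t=S_tm_t$. For $b\in\mathbb C$, let $r(b)$ be the largest modulus of a root of $w^2-(1+\beta-\gamma b)w+\beta$. This is the spectral radius of one selected step of (3) at curvature $b$. For real $b$ and $\rho>\sqrt\beta$,

$$r(b)<\rho\iff|1+\beta-\gamma b|<\rho+\beta/\rho.\tag{6}$$

In particular, $r<1$ on $(0,a_1)$. Since $\hat v_t$ is a convex combination of past squared gradients, each instance has a constant $C$ with

$$\|D_t-c_tI\|\le C\max_{i<t}\|\theta_i\|.\tag{7}$$

### A.1 Stability Below 2

**Lemma 1.** Let $\beta\in[0,1)$. Suppose there are $\delta,C>0$ and $\varrho\in(0,1)$ such that (2) satisfies

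$$\|(\theta_T,m_T)\|\le C\varrho^{T-t_0}\|(\theta_{t_0},m_{t_0})\|$$

whenever $T\ge t_0\ge1$ and $\|D_t-I\|\le\delta$ for $t_0<t\le T$. Then MoFO has local rate $\varrho$.

*Proof.* Choose $t_0$ with $c_{t_0}-1\le\delta/2$. Since $\|D_t\|\le1/\gamma$, the states up to time $t_0$ are $O(\|\theta_0\|)$. For small $\theta_0$, the assumed bound up to time $T$ and (7) give $\|D_{T+1}-I\|\le\delta$. The claim follows by induction. ∎

For Adam, the hypothesis holds for every $\varrho<1$ exceeding the maximum of $r$ on the spectrum of $A$. To see this, use a norm in which the step matrix with $D_t=I$ has norm below $\varrho$. This gives Adam's known stability range and accelerated rate in the sense of Definition 1.

**Proposition 1.** If $\lambda=\lambda_{\max}(A)<2$, then MoFO is stable.

*Proof.* Greedy selection gives $\|u_t\|^2\ge\alpha\|m_t\|^2$ and $\|S_tm_{t-1}\|\le\|u_{t-1}\|$. By the second inequality,

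$$\gamma\langle A\theta_{t-1},u_t\rangle=\|u_t\|^2-\beta\langle S_tm_{t-1},u_t\rangle\ge\gamma\|u_t\|^2+\frac\beta2\big(\|u_t\|^2-\|u_{t-1}\|^2\big).$$

Define $V_t=f(\theta_t)+\frac{\beta}{2\gamma}\|u_t\|^2$, which is comparable to $\|(\theta_t,m_t)\|^2$. If $D_t=I$, expanding $f$ gives

$$V_t\le V_{t-1}-(1-\lambda/2)\|u_t\|^2.$$

Replacing $I$ by $D_t$ with $\|D_t-I\|\le\delta\le1$ leaves $u_t$ unchanged and moves $\theta_t$ by at most $\delta\|u_t\|$. Hence

$$V_t\le(1+C\delta)V_{t-1}-(1-\lambda/2)\|u_t\|^2.$$

Since $\gamma A\theta_t=m_{t+1}-\beta m_t$, we also have $V_t\le C'(\|u_t\|^2+\|u_{t+1}\|^2)$. Two steps therefore give

$$V_{t+1}\le(1+C\delta)^2V_{t-1}-cV_t\le(1+C\delta)^2V_{t-1}-\frac{c}{1+C\delta}V_{t+1},$$

where $c>0$ does not depend on $\delta$. For small $\delta$ this is a contraction, and Lemma 1 applies. ∎

### A.2 Self-Selecting Modes

Each step of (3) has determinant $\beta$. Modes correspond to real eigenvectors of the *period matrix* $M$, the product of $N$ consecutive steps. If only the last of $n$ steps is selected, their product acts on $(x,y)$ as

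$$M_n=\begin{pmatrix}1-a(1-\beta^n)&-\beta^n\\ a(1-\beta^n)&\beta^n\end{pmatrix},$$

and

$$y_t=ax_0+\beta^t(y_0-ax_0),\qquad0\le t\le n.\tag{8}$$

Self-selection consists of finitely many strict inequalities. It therefore persists under small changes of $a$ when the eigenvalue is simple.

Write $h=\gamma a$ and $\Phi(\varphi)=1+2\varphi/\sin2\varphi$.

**Lemma 2 (Resonant modes).**

(a) For every $n\ge1$, there are resonant modes with $(\ell,N)=(1,n)$ and curvature arbitrarily close to $a_n$.

(b) For $\beta=0.9$, there is a resonant mode with $(\ell,N)=(2,11)$ and $a<2.13$.

(c) Let $\varphi\in(0,\pi/2)$ satisfy $\varphi\tan\varphi>\alpha/(1-\alpha)$, and let $\lambda>\Phi(\varphi)$. For all $\beta$ close enough to $1$, there is a resonant mode with $\ell/N>\alpha$ and $a<\lambda$.

*Proof of (a).* We have $\operatorname{tr}M_n=1+\beta^n-a(1-\beta^n)$. At $a=a_n$, the eigenvalues are $-1$ and $-\beta^n$. The mode for $-1$ has $x_0=1$, $y_0=-2$ and $y_n=2$. By (8), $|y_t|<2$ for $0<t<n$, so it is self-selecting. A small increase of $a$ moves the eigenvalue below $-1$.

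*Proof of (b).* Select steps $1$ and $2$ of each period. Then $M$ is conjugate to $M_1M_{10}$, and

$$\chi(a):=\det(I+M)=2(1+\beta^{11})-2(1-\beta^{11})a+(1-\beta)(1-\beta^{10})a^2.$$

Direct evaluation gives $\chi(2.127)>0.003$ and $\chi(2.13)<-0.00004$. So $\chi$ has a simple root between these points. At this root, $M$ has eigenvalues $-1$ and $-\beta^{11}$, and $0.2127<h<0.213$.

The mode for $-1$ satisfies

$$y_1+y_2=2x_0,\qquad y_2=\beta y_1+h(x_0-y_1),\qquad y_1=\beta y_0+hx_0.$$

These equations force $x_0\ne0$. Taking $x_0=1$ gives

$$y_1=\frac{2-h}{1.9-h},\qquad y_2=\frac{1.8-h}{1.9-h},\qquad y_2-y_0=\frac{2h-h^2-0.38}{0.9\,(1.9-h)}.$$

The last numerator exceeds $0.0001$, and $y_0=(y_1-h)/0.9>0$. Thus $0<y_0<y_2<y_1$. On $2\le t\le11$, the sequence $y_t$ decreases strictly from $y_2$ to $-y_0$. The mode is therefore self-selecting. A small increase of $a$ makes $\chi$ negative, which moves the eigenvalue below $-1$.

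*Proof of (c).* Choose $\Phi(\varphi)<a'<a''<\lambda$ and put $\varphi_a=\varphi\sqrt{a/a'}$. Take $a''$ close enough to $a'$ that $\varphi_a<\pi/2$ and $\Phi(\varphi_a)<a$ on $[a',a'']$. All estimates below are uniform on this interval as $\gamma\to0$. Set

$$\ell=\left\lceil\frac{2\varphi}{\sqrt{\gamma a'}}\right\rceil,\qquad R=1+\gamma.$$

The mask will consist of $\ell$ ones followed by $n$ zeros, and the eigenvalue will be $-R$.

*Selected steps.* Let $z_t=\sqrt h\,x_t$. For $1\le t\le\ell$,

$$y_t=\beta y_{t-1}+\sqrt h\,z_{t-1},\qquad z_t=z_{t-1}-\sqrt h\,y_t.$$

One step differs by $O(\gamma)$ from a rotation through the angle $\sqrt h$. So $t\le\ell$ steps differ by $O(\sqrt\gamma)$ from a rotation through $t\sqrt h$. Also, $\ell\sqrt h=2\varphi_a+O(\sqrt\gamma)$.

Set $y_0=\cos\varphi_a$ and determine $z_0$ from the linear equation $z_\ell=-Rz_0$. Since $1+\cos2\varphi_a>0$, the solution is unique and continuous in $a$, and $z_0=\sin\varphi_a+o(1)$. Hence

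$$y_t=\cos(t\sqrt h-\varphi_a)+o(1),\qquad z_t=-\sin(t\sqrt h-\varphi_a)+o(1),\qquad0\le t\le\ell.$$

In particular, these $y_t$ are positive.

*Unselected steps.* Put $G=-ax_\ell=aRz_0/\sqrt h$. Then $y_{\ell+i}=-G+\beta^i(y_\ell+G)$. The remaining condition $y_{\ell+n}=-Ry_0$ reads

$$\beta^n=\frac{G-Ry_0}{G+y_\ell}.$$

Its real solution $n(a)$ is continuous, and $\sqrt\gamma\,n(a)\to2\cot\varphi_a/\sqrt a$. This limit is positive and strictly decreasing in $a$. Therefore $n(a')-n(a'')\to\infty$, and some $a\in[a',a'']$ makes $n(a)$ a positive integer.

We obtain a mode with $N=\ell+n$ and $\rho^N=R$. Since $\beta R<1$, we have $1<\rho<1/\beta$. Since $\ell/n=\varphi_a\tan\varphi_a+o(1)$, we have $\ell/N>\alpha$.

*Self-selection.* Let $\Delta_t=y_t-y_{t-1}=\sqrt h\,z_{t-1}-\gamma y_{t-1}$. Then

$$\Delta_1=\sqrt h\,(\sin\varphi_a+o(1)),\qquad\Delta_{\ell+1}=-\sqrt h\,(\sin\varphi_a+o(1)).$$

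On a selected step, expanding $z_t^2$ gives the exact identity

$$z_t^2-z_{t-1}^2+\beta(y_t^2-y_{t-1}^2)=(h-2\gamma)y_t^2-\beta\Delta_t^2.$$

Sum it over $1\le t\le\ell$ and divide by $\sqrt h$. Because $z_\ell^2-z_0^2=O(\gamma)$, Riemann sums give

$$\frac{y_\ell^2-y_0^2}{\sqrt h}=\Big(1-\frac2a\Big)\int_{-\varphi_a}^{\varphi_a}\cos^2\tau\,d\tau-\int_{-\varphi_a}^{\varphi_a}\sin^2\tau\,d\tau+o(1).$$

Dividing by $y_\ell+y_0=2\cos\varphi_a+o(1)$ yields

$$y_\ell-y_0=\sqrt h\left[\sin\varphi_a\Big(1-\frac{\Phi(\varphi_a)}a\Big)+o(1)\right].$$

Thus $y_{\ell+1}<y_0<y_\ell<y_1$, with every gap of order $\sqrt\gamma$.

On selected steps, $\Delta_{t+1}=\beta\Delta_t-hy_t$ and $y_t>0$. Once an increment is nonpositive, the later ones are negative. So every selected value is at least $\min(y_1,y_\ell)=y_\ell$. The unselected values decrease from $y_{\ell+1}$ to $-Ry_0$, so their magnitudes are at most $Ry_0$.

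Finally, $R^{-1}\le\rho^{-t}\le1$ for $1\le t\le N$, and $y_\ell/R>Ry_0$ because $R^2-1=O(\gamma)$. The mode is self-selecting. ∎

**Lemma 3 (Slow modes).** Let $n\ge1$, $b=\beta^n$ and $0<a<(1-\sqrt b)/(1+\sqrt b)$. There is a self-selecting mode with $(\ell,N)=(1,n)$, curvature $a$ and rate $\rho\in(\sqrt\beta,1)$. It satisfies $\rho^n\ge1-2a$, and $r<\rho$ on $(a,1)$.

*Proof.* The characteristic equation of $M_n$ is

$$(1-R)(1-b/R)=a(1-b).$$

The assumption on $a$ gives a root $R=\rho^n\in(\sqrt b,1)$. Then $1-R\le a(1+\sqrt b)\le2a$.

The mode with $x_0=1$ has $y_n=1-R=Ry_0$. Thus $y_n<y_0$, and (8) gives $y_0>a$. Consequently

$$\rho^{-t}y_t=a\rho^{-t}+(y_0-a)(\beta/\rho)^t$$

is positive and strictly convex on $[0,n]$, with equal values at the endpoints. This proves self-selection.

Factoring the characteristic equation gives

$$(1-\rho)(1-\beta/\rho)\sum_{i=0}^{n-1}\rho^i\sum_{i=0}^{n-1}(\beta/\rho)^i=\gamma a\sum_{i=0}^{n-1}\beta^i.$$

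The product of the two sums on the left is at least the sum on the right. Hence $(1-\rho)(1-\beta/\rho)\le\gamma a$. For $a<a'<1$, it follows that $0<1+\beta-\gamma a'<\rho+\beta/\rho$. Now apply (6). ∎

### A.3 Starting from Zero Momentum

Let $p_t(b)$ be the parameter iterate of the scalar recursion (2) with $A=b$, $S_t=1$, $D_t=c_t$, $\theta_0=1$ and $m_0=0$. It is a polynomial in $b$. Writing $[t]=(1-\beta^t)/\gamma$, with $[0]=0$, we have

$$b\,p_t=\big([t+1]+\beta[t]\big)p_t-[t+1]\,p_{t+1}-\beta[t]\,p_{t-1}.\tag{9}$$

Let $X_\rho$ be the space of real sequences with finite norm $\sum_{t\ge0}\rho^{-t}|F_t|$.

**Lemma 4.** Let $\mathcal I\subset(0,\infty)$ be a nonempty open interval.

(a) If $\rho>\sqrt\beta$ and $r<\rho$ on $\mathcal I$, then the sequences $p(b)$, $b\in\mathcal I$, span a dense subspace of $X_\rho$.

(b) If $p_t(b)=O(\varrho^t)$ for each $b\in\mathcal I$, then $\varrho\ge\sqrt\beta$.

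(c) If $b\ge a_1$, then $|p_t(b)|\ge1$ for all $t$. This part also holds for $\beta=0$.

*Proof.* Put $q_t=\beta^{-t/2}p_t$. Then (9) reads $Jq=bq$, where $J$ is the bounded symmetric tridiagonal matrix with

$$J_{t,t}=[t+1]+\beta[t],\qquad J_{t,t+1}=-\sqrt\beta\,[t+1].$$

Using $[t+1]=1+\beta[t]$ and $[t]\le1/\gamma$, Gershgorin's bounds place its spectrum on $\ell^2$ in

$$\mathcal B=\left[\frac{1-\sqrt\beta}{1+\sqrt\beta},\ \frac{1+\sqrt\beta}{1-\sqrt\beta}\right].$$

On $\mathcal B$ we have $r=\sqrt\beta$. The recurrence gives $q_t(J)e_0=e_t$ for the standard basis $(e_t)$. So the $q_t$ are orthonormal for the spectral measure $\nu$ of $e_0$, which is supported in $\mathcal B$.

(a) The set $\Omega=\{b\in\mathbb C:r(b)<\rho\}$ is an affine image of $\{w+\beta/w:\sqrt\beta\le|w|<\rho\}$. It is thus the interior of an ellipse, and it contains $\mathcal I$ and $\mathcal B$.

Fix $b_0\in\Omega$ and $\rho'\in(r(b_0),\rho)$. In a suitable norm, the step matrices defining $p_t(b)$ have norm at most $\rho'$ for all large $t$ and all $b$ near $b_0$, because $c_t\to1$. Hence $p_t(b)=O(\rho'^{\,t})$ uniformly near $b_0$.

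Suppose that a bounded functional $(\psi_t)$ on $X_\rho$ annihilates $p(b)$ for all $b\in\mathcal I$. Since $|\psi_t|\le C\rho^{-t}$, the series $\sum_t\psi_tp_t(b)$ converges locally uniformly on $\Omega$. Its sum is analytic and vanishes on $\mathcal I$, so it vanishes on $\Omega$. Integrating against $q_j\,d\nu$ gives $\psi_j\beta^{j/2}=0$ for every $j$. Density follows from the Hahn–Banach theorem.

(b) Otherwise $q(b)\in\ell^2$ for every $b\in\mathcal I$. The self-adjoint operator $J$ would then have uncountably many eigenvalues, which is impossible on a separable space.

(c) Put $\tilde p_t=(-1)^tp_t$. Since $b\ge2([t+1]+\beta[t])$, equation (9) gives

$$[t+1](\tilde p_{t+1}-\tilde p_t)\ge\beta[t](\tilde p_t-\tilde p_{t-1})$$

whenever $\tilde p_t\ge0$. By induction, $\tilde p_t$ is nondecreasing from $\tilde p_0=1$. ∎

**Lemma 5 (Realization of a mode).** Take a self-selecting mode with curvature $a$, with $\ell/N\ge\alpha$ and with $\sqrt\beta<\rho<1/\beta$. Let $\mathcal I\subset(0,\infty)$ be a nonempty open interval on which $r<\rho$, and let $\delta>0$.

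There is a two-block instance $A\succ0$, with spectrum in $\mathcal I\cup(a-\delta,a+\delta)$, such that for all $\eta,\epsilon,\beta_2$:

- MoFO has no local rate below $\rho-\delta$;
- if $\rho>1$, MoFO is unstable.

*Proof.* We use the discrete Gronwall inequality in the following form. If $\|U(t,i)\|\le C$ for all $t\ge i$ and

$$Z_t=U(t,0)Z_0+\sum_{i=1}^tU(t,i)(E_iZ_{i-1}+\xi_i),$$

then

$$\sup_t\|Z_t\|\le C\Big(\|Z_0\|+\sum_i\|\xi_i\|\Big)\exp\Big(C\sum_i\|E_i\|\Big).\tag{10}$$

The same estimate for differences shows that $Z$ depends continuously, in the supremum norm, on $U$ in the supremum norm and on $E$ and $\xi$ in $\ell^1$.

Let $\Gamma>0$ be the gap in the self-selection inequality. Until Step 4, we prescribe the masks and take $D_t=c_tI$.

**Step 1: an exact force.** Fix $j$ and drop it from the notation in (4). Consider

$$m_t=\beta m_{t-1}+\gamma(a\theta_{t-1}+F_{t-1}),\qquad\theta_t=\theta_{t-1}-c_ts_{t+j}m_t,\qquad m_0=0.$$

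Since $\beta\rho<1$, we can define

$$e_t=\sum_{i>t}(c_i-1)s_{i+j}m_i^*=O\big((\beta\rho)^t\big),\qquad F_t=-ae_t+\mathbf 1_{\{t=0\}}\frac{\beta m_0^*}{\gamma}.$$

Then $F\in X_\rho$. Start from $\theta_0=\theta_0^*+e_0$. Substitution shows that $\theta_t=\theta_t^*+e_t$ and $m_t=m_t^*$ for all $t\ge1$.

**Step 2: approximating the force.** The mode's period matrix has eigenvalues of moduli $\rho^N$ and $(\beta/\rho)^N<\rho^N$. So the products of the steps of (3) from time $i$ to time $t$, divided by $\rho^{t-i}$, are bounded. Also, $\sum_t(c_t-1)<\infty$.

By Lemma 4(a) and (10), we can replace each $F$ by a finite combination $\sum_{i=1}^kw_{j,i}\,p(b_i)$, with $b_i\in\mathcal I$, while keeping

$$\rho^{-t}|m_{j,t}-m^*_{j,t}|\le\Gamma/9\qquad(t\ge1).$$

By allowing zero coefficients, we use the same $b_1,\dots,b_k$ for every $j$.

**Step 3: generating the force from the loss.** Take $N$ uncoupled copies of the matrix

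$$A_\zeta=\begin{pmatrix}a&\zeta\mathbf 1^\top\\ \zeta\mathbf 1&\operatorname{diag}(b_1,\dots,b_k)\end{pmatrix}.$$

For small $\zeta>0$, it is positive definite and has the required spectrum. In copy $j$, the first (*main*) coordinate has mask $s_{t+j}$. The other $k$ (*auxiliary*) coordinates are always selected.

Let $w_t$ and $\bar m_t$ be the auxiliary parameters and momenta, multiplied by $\zeta$. Then

$$\begin{aligned}
m_t&=\beta m_{t-1}+\gamma(a\theta_{t-1}+\mathbf 1^\top w_{t-1}),&\theta_t&=\theta_{t-1}-c_ts_{t+j}m_t,\\
\bar m_t&=\beta\bar m_{t-1}+\gamma(\operatorname{diag}(b)w_{t-1}+\zeta^2\theta_{t-1}\mathbf 1),&w_t&=w_{t-1}-c_t\bar m_t.
\end{aligned}$$

Start with $\theta_0$ as in Step 1, $w_0=(w_{j,i})_i$ and zero momenta. At $\zeta=0$, this is the system of Step 2.

Consider its period matrix with $c_t$ replaced by $1$. At $\zeta=0$ it is block triangular, and its eigenvalue $\pm\rho^N$ is simple and strictly dominant, since $r(b_i)<\rho$. For small $\zeta$, this eigenvalue continues to a real, simple and strictly dominant eigenvalue $\pm\rho_\zeta^N$, with $\rho_\zeta\to\rho$. The value $\rho_\zeta$ is the same for every $j$, because the period matrices are cyclic rearrangements of one product.

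The $n$-th power of the period matrix, divided by the $n$-th power of this eigenvalue, equals the spectral projection plus a remainder that decays exponentially in $n$, uniformly for small $\zeta$. Hence the products from time $i$ to time $t$, divided by $\rho_\zeta^{t-i}$, converge as $\zeta\to0$ uniformly in $t\ge i$. By (10), we can fix $\zeta>0$ such that

$$|\rho_\zeta^{-t}m_{j,t}-\rho^{-t}m^*_{j,t}|\le2\Gamma/9\qquad(t\ge1).\tag{11}$$

We also require $\rho_\zeta>\rho-\delta$, and $\rho_\zeta>1$ if $\rho>1$.

**Step 4: the actual algorithm.** Put the $N$ main coordinates in a block of size $\lfloor\ell/\alpha\rfloor\ge N$. Put the $Nk$ auxiliary coordinates in a block of size $\lfloor Nk/\alpha\rfloor$. Fill both blocks with uncoupled coordinates of curvature $a$, which start and remain at zero. The filter selects exactly $\ell$ and $Nk$ entries in the two blocks. In particular, it selects every nonzero auxiliary momentum.

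Multiply the initial point by $\sigma>0$, and run (2) with the true $D_t$ and the prescribed masks. Let $\omega=\max(1,\rho_\zeta)$. As long as the earlier states are $O(\sigma\rho_\zeta^{\,i})$, inequality (7) gives $\|D_t-c_tI\|\le C\sigma\omega^t$.

By induction and (10), there is $c>0$, independent of $\sigma$, with the following property. Whenever

$$\sigma\sum_{i=1}^t\omega^i\le c,\tag{12}$$

the bound on the states persists, $D_t\succeq I/2$, and (11) holds for $m_{j,t}/\sigma$ with $\Gamma/3$ on the right. In this range the filter chooses the prescribed updates, so the trajectory is that of MoFO. Moreover,

$$\|\theta_t-\theta_{t-1}\|\ge\frac\Gamma3\,\sigma\rho_\zeta^{\,t}.$$

Every fixed $t$ satisfies (12) for small $\sigma$. So no local rate below $\rho_\zeta$ is possible. If $\rho_\zeta>1$, then at the last $t$ satisfying (12), the quantity $\sigma\rho_\zeta^{\,t}$ is bounded below independently of $\sigma$. This proves instability. ∎

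### A.4 Proof of Theorem 1 (Stability Threshold of MoFO)

Let $\Lambda^\circ(\alpha,\beta)$ be the infimum of the curvatures of resonant modes with $\ell/N\ge\alpha$. Proposition 1 and Lemma 5, with $\mathcal I=(0,1)$, give

$$2\le\Lambda(\alpha,\beta)\le\Lambda^\circ(\alpha,\beta).$$

Parts (a) and (c) follow from Lemma 2(a) and 2(b). Part (b) follows from Lemma 2(c), the continuity of $\Phi$, and

$$\Phi(\varphi)=1+\varphi\tan\varphi+\varphi\cot\varphi<2+\varphi\tan\varphi.$$

For (d), define $K(\alpha)=\sup_\beta\Lambda^\circ(\alpha,\beta)$, which is nondecreasing. Fix $\alpha_0\in(0,1)$. Lemma 2(c) gives $\beta_0<1$ such that

$$\Lambda^\circ(\alpha,\beta)\le2+\frac{\alpha_0}{1-\alpha_0}\qquad(\alpha\le\alpha_0,\ \beta\ge\beta_0).$$

For $\beta<\beta_0$, Lemma 2(a) gives

$$\Lambda^\circ(\alpha,\beta)\le\frac{2(1+\beta_0^{N_\alpha})}{1-\beta_0^{N_\alpha}}.$$

So $K(\alpha_0)$ is finite. Letting $\alpha\to0$ and then $\alpha_0\to0$ shows that $K(\alpha)\to2$. ∎

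### A.5 Proof of Theorem 2 (No Local Acceleration)

*Proof of (a).* Write $N=N_\alpha$, $K=K(\alpha)$ and $[a_-,a_+]=[\eta\mu/\epsilon,\eta L/\epsilon]$.

In dimension one, the coordinate is always selected. Letting $\theta_0\to0$ in Definition 1 shows that $p_t(b)=O(\varrho^t)$ for every $b\in[a_-,a_+]$. By Lemma 4,

$$\varrho\ge\sqrt\beta,\qquad a_+<a_1.\tag{13}$$

**Case 1: $\beta=0$.** Here $a_-<2/\kappa$. Take $A=a_-I$ on one block of size $N$, and start with all coordinates equal and positive. Each step multiplies exactly one coordinate by a factor in $[1-a_-,1]$. Taking the product of the coordinates gives $\varrho^N\ge1-a_-\ge1-2/\kappa$.

**Case 2: $\beta>0$ and $a_-<1$.** Suppose that $a_+>K$. Then there is a resonant mode with $\ell/N\ge\alpha$ (for its own period) and curvature in $[2,a_+)$. Lemma 5, with $\mathcal I=(1,2)$, gives an unstable instance with spectrum in $[a_-,a_+]$, a contradiction. Hence $a_-\le K/\kappa$.

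Take $a\in(a_-,\min(a_+,1))$. If $a\ge(1-\beta^{N/2})/(1+\beta^{N/2})$, then (13) gives

$$\varrho^N\ge\beta^{N/2}\ge\frac{1-a}{1+a}\ge1-2a.$$

Otherwise, apply Lemma 3 with $n=N$, and Lemma 5 with $\mathcal I=(a,\min(a_+,1))$ and $\delta\to0$. Again $\varrho^N\ge1-2a$. Letting $a\downarrow a_-$ proves the claim.

**Case 3: $\beta>0$ and $a_-\ge1$.** No $a_n$ with $n\le N$ lies in $(a_-,a_+)$. Otherwise Lemma 2(a) and Lemma 5, with $\mathcal I=(a_-,a_n)$, would give an unstable instance in the class.

We have $a_1>a_+$ by (13). Also $a_{n+1}\ge a_{2n}\ge a_n/2$, and $a_+/2>a_-$. Induction therefore gives $a_N\ge a_+\ge\kappa$. Consequently,

$$\varrho^N\ge\beta^{N/2}\ge\beta^N\ge\frac{\kappa-2}{\kappa+2}\ge1-\frac{2K}{\kappa}.$$

*Proof of (b).* Now $\kappa^{-1}I\preceq A\preceq I$ and $m_t=A\theta_{t-1}$. If $\|D_t-I\|\le\delta<1$, then $D_t-D_t^2/2\succeq(1-\delta^2)I/2$. Hence

$$f(\theta_t)\le f(\theta_{t-1})-\frac{1-\delta^2}{2}\|u_t\|^2\le\Big(1-(1-\delta^2)\frac\alpha\kappa\Big)f(\theta_{t-1}).$$

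Choose $\delta$ small and apply Lemma 1. ∎

### A.6 Proof of Theorem 3 (Frozen Threshold)

By absorbing $\eta$ into $P$, we may take $\eta=1$.

**Lower bound.** Replace $\theta$ by $P^{1/2}\theta$ and $m$ by $P^{-1/2}m$. This gives (2) with $D_t=I$ and $A=P^{-1/2}HP^{-1/2}$, where the masks follow a weighted ranking. We still have $\langle m_t,u_t\rangle=\|u_t\|^2$, and $\|m_t\|\le C\|u_t\|$ for a constant depending on $P$ and $\alpha$.

Let $\lambda=\lambda_{\max}(A)$ and $e_t=A\theta_{t-1}-m_t$. Then $e_{t+1}=\beta(e_t-Au_t)$. With $U_T^2=\sum_{t=1}^T\|u_t\|^2$, Minkowski's inequality gives

$$\Big(\sum_{t=1}^T\|e_t\|^2\Big)^{1/2}\le\frac{\|e_1\|+\beta\lambda U_T}{\gamma}.$$

Summing $f(\theta_t)-f(\theta_{t-1})\le-\langle m_t+e_t,u_t\rangle+\frac\lambda2\|u_t\|^2$ yields

$$-f(\theta_0)\le-\Big(1-\frac{\lambda(1+\beta)}{2\gamma}\Big)U_T^2+\frac{\|e_1\|}{\gamma}U_T.$$

If $\lambda<2\gamma/(1+\beta)$, then $U_T$ is bounded. Thus $m_t\to0$, and $\gamma A\theta_t=m_{t+1}-\beta m_t\to0$.

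**Upper bound, Step 1: a growing mode.** Run (3) from $(x_0,y_0)=(1,a)$, with $a=8\gamma$ and every step selected. Suppose that $x_t\ge-1$ for all $t$. Induction gives

$$y_{t+1}\ge a(2\beta^t-1)\ge a(1-2\gamma t).$$

For $T=\lceil1/(2\gamma)\rceil$, we obtain

$$x_T\le1-a\sum_{t=0}^{T-1}(1-2\gamma t)<1-\frac{a}{4\gamma}=-1,$$

a contradiction. So $x_\ell<-1$ for some $\ell$. For $\beta=0.9$ and $a=1/3$, direct iteration gives $x_9=-1.0066\ldots<-1$. The rest of the proof applies to either value of $a$.

Continue this trajectory with no selections after step $\ell$. Each $y_t/a$ is a polynomial in $a$ that equals $1$ at $a=0$. After an arbitrarily small change of $a$, we therefore have $x_\ell<-1$ and $y_t\ne0$ for all $t$. Since $y_t\to ax_\ell$, it follows that $\inf_t|y_t|>0$.

Now repeat $\ell$ selected steps and $n$ unselected steps periodically, and put $N=\ell+n$. The product of the unselected steps is bounded and tends to $(x,y)\mapsto(x,ax)$ as $n\to\infty$. So the period matrix tends to a rank-one matrix with eigenvector $(1,a)$ and eigenvalue $x_\ell$. For large $n$, we obtain a mode with eigenvalue $-\rho^N<-1$ and with every $y_t\ne0$. This mode need not be self-selecting.

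**Step 2: enforcing its mask.** Form $\theta_t^*,m_t^*\in\mathbb R^N$ as in (4). Let $Q$ be the orthogonal shift $(Qz)_j=z_{j-1}$, with $z_0=-z_N$. Then $Q^N=-I$ and $m^*_{t+1}=\rho Q^{-1}m_t^*$, and the same holds for $\theta^*$.

Equation (3) implies $\gamma a\,s_ty_t=(1+\beta)y_t-y_{t+1}-\beta y_{t-1}$. Hence the fixed matrix

$$W=\frac{(1+\beta)I-\rho Q^{-1}-(\beta/\rho)Q}{\gamma a}$$

satisfies $(Wm_t^*)_j=s_{t+j}m^*_{j,t}$ for all $t$ and $j$.

Choose $d$ with $k=\lceil\alpha d\rceil<d$, and use $N$ blocks of size $d$. Block $j$ contains main coordinate $j$ and the $j$-th coordinate of each of $k$ auxiliary vectors in $\mathbb R^N$. Its remaining coordinates are uncoupled, have preconditioned curvature $a$, and stay at zero; we omit them.

Let $B$ consist of $2a(I-W)$ stacked above $k-1$ copies of $3aI$. Set

$$H=\begin{pmatrix}aI&B^\top\\B&\sqrt p\,I\end{pmatrix},\qquad P=\begin{pmatrix}I&0\\0&pI\end{pmatrix}.$$

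For large $p$, we have $H\succ0$. As $p\to\infty$,

$$P^{-1/2}HP^{-1/2}\to\begin{pmatrix}aI&0\\0&0\end{pmatrix},\qquad HP^{-1}\to\begin{pmatrix}aI&0\\B&0\end{pmatrix}.$$

In the variables $G_t=H\theta_t$, recursion (5) reads

$$m_t=\beta m_{t-1}+\gamma G_{t-1},\qquad G_t=G_{t-1}-HP^{-1}S_tm_t.$$

In block $j$, prescribe selection of the last $k-1$ auxiliary coordinates. In addition, select the main coordinate if $s_{t+j}=1$, and the first auxiliary coordinate otherwise. The limiting recursion at $p=\infty$ then has the solution

$$G_t=(a\theta_t^*,\,B\theta_t^*),\qquad m_t=(m_t^*,\,Bm_t^*/a).$$

The momenta in block $j$ are $m^*_{j,t}\ne0$ multiplied by

$$1,\quad2(1-s_{t+j}),\quad3,\ \dots,\ 3.$$

So the filter chooses exactly the prescribed entries, with strict inequalities.

**Step 3: finite $p$.** Let $T_t(p)$ be the step matrix on $Z=(G,m)$ with the prescribed mask, and let $Q$ act on each constituent vector in $\mathbb R^N$. Since $H$ and $P$ commute with $Q$, we have $T_{t+1}(p)=Q^{-1}T_t(p)Q$. The initial state in Step 2 is an eigenvector of $QT_1(\infty)$ with eigenvalue $\rho$.

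This eigenvalue is simple. Indeed, $QT_1(\infty)$ is block triangular, and its auxiliary part has eigenvalues of moduli $1$ and $\beta$. On the main part, $(QT_1)^N=-T_N\cdots T_1$ is a direct sum of $N$ matrices of size two, each with eigenvalues $\rho^N$ and $(\beta/\rho)^N$. The map $QT_1$ permutes the $N$ eigenlines for $\rho^N$ cyclically. On their span its characteristic polynomial is $w^N-\rho^N$, of which $\rho$ is a simple root.

For large finite $p$, the matrix $QT_1(p)$ therefore has a nearby real eigenpair $(\rho_p,Z_0)$ with $\rho_p>1$. The sequence

$$Z_t=\rho_p^{\,t}Q^{-t}Z_0$$

solves the recursion with the prescribed masks. The strict selection inequalities hold at $t=1$ by continuity, and at all later times by symmetry. It is therefore an exponentially diverging trajectory of (5).

Its preconditioned sharpness tends to $a$ as $p\to\infty$. Since $a$ can be arbitrarily close to $8(1-\beta)$, or to $1/3$ when $\beta=0.9$, both upper bounds follow. ∎
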